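\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Converting P-Values into Finite-Sample Adaptive Lower Bounds for Bayes Factors: Unimodal Priors with Bounded Likelihood Ratios or Normal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The calibration $-ep\log p$ of Sellke, Bayarri and Berger, and its sample size adjustment by Pericchi and P\'erez, are meant to bound Bayes factors from below. We prove a bound of this form for every sample size, with no parametric model. Suppose that the observations are independent, that each has likelihood ratio at most $K$, that the prior is unimodal of index $q$ along mixtures with a simple null, and that the test orders the data as the Bayes factor does. Then
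\[
B_{01}\ \ge\ \frac{-p\log p}{2(1+q\kappa)\,\beta},\qquad \kappa=\frac{K\log K}{K-1},
\]
where $\beta$ is the prior-averaged Type II error at level $p$. The constant is optimal within a factor of four. When the prior gives mass $O(r^q)$ to effects smaller than $r$, the factor $1/\beta$ supplies the proposed correction $n^{q/2}$.

For a normal null, unimodal priors and such tests, we find the best possible bound in any dimension, without symmetry. It is that of the one-sided $z$ test. The same bound holds on arbitrary sample spaces, with an error that vanishes uniformly in $n$ and $p$ as the single-observation likelihood ratios approach one.

Finally we drop unimodality. For i.i.d.\ data, any prior and an unreported geometric sample size, $-ep\log p$ is an asymptotic lower bound as $p\to0$ and the likelihood ratios approach one, and $e$ is the best constant.
\end{abstract}

\section{The Status of the Bound $-ep\log p$}

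\begin{quote}
\textit{What the use of $P$ implies, therefore, is that a hypothesis that may be true may be rejected because it has not predicted observable results that have not occurred.}\hfill(Harold Jeffreys, 1961)
\end{quote}

A main argument for stricter significance thresholds is that the Bayes factor $B_{01}$ in favor of a precise null hypothesis is much larger than the $p$-value, for all reasonable priors. The argument rests on results such as these:
\begin{itemize}
\item Edwards, Lindman and Savage (1963) minimized $B_{01}$ over all priors for a normal mean.
\item Berger and Sellke (1987) and Berger and Delampady (1987) obtained larger bounds for symmetric unimodal priors. Delampady and Berger (1990) treated the multinomial model.
\item Vovk (1993) and Sellke, Bayarri and Berger (2001) proposed the Robust Lower Bound
\begin{equation}\label{eq:RLB}
B_{01}\ge -e\,p\log p,\qquad p<1/e .
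\end{equation}
It holds for the Bayes factor based on $p$ if $-\log p$ has a decreasing failure rate under the alternative. Sellke (2017) examined it for the classical tests.
\item Held and Ott (2016, 2018) showed that minimum Bayes factors depend on the sample size, and can fall below (\ref{eq:RLB}) in small linear models.
\end{itemize}
These results either concern a particular model or assume a shape for the distribution of the $p$-value.

\subsection{When is the adaptive calibration a lower bound?}

The right side of (\ref{eq:RLB}) does not grow with the sample size $n$. Building on the adaptive significance level of P\'erez and Pericchi (2014), Pericchi and P\'erez (2017) multiplied it by a stabilizing function. For $q$ tested parameters their Adaptive Robust Lower Bound (ARLB) is
\begin{equation}\label{eq:ARLB}
O_L=-p\log p\cdot\Gamma(q/2)\left[\frac{2n}{\chi^2_p(q)+q\log n}\right]^{q/2},
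\end{equation}
where $\chi^2_p(q)$ is the upper chi-square quantile. They derived it by matching asymptotics and compared it with exact Bayes factors in examples. They did not prove an inequality.

V\'elez, P\'erez and Pericchi (2022) extended the construction. Velidi et al.\ (2025) and Aust, Pawel and Wagenmakers (2026) study related approximations. Betancourt, Clare and Pericchi (2026) bound intrinsic Bayes factors by optimizing over training samples in a given model. We know of no earlier finite-sample inequality of the form (\ref{eq:ARLB}) that is uniform over nonparametric classes of models and priors.

Such an inequality must involve the scale of the prior, since a prior concentrated near the null gives $B_{01}\approx1$. We show that one number is enough: the Type II error $\beta$ of the test at level $p$. For unimodal priors, and tests that order the data as the Bayes factor does, $\beta B_{01}$ is at least a constant times $-p\log p$ whenever the observations are independent with bounded likelihood ratios (Theorem~\ref{th:main}). We find the exact bound for a normal null (Theorem~\ref{th:normal}), and prove that it is also the limiting bound for all models with likelihood ratios near one (Theorem~\ref{th:small}). For arbitrary priors and i.i.d.\ data with bounded likelihood ratios, we limit the set of sample sizes at which (\ref{eq:RLB}) can fail for a given small $p$ (Theorem~\ref{th:any}).

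The closest mathematical work concerns noise operators. Talagrand (1989) proved a tail bound of order $\log\log b/(b\log b)$ for a time average of the noise operator on the discrete cube. His conjecture for a fixed time, of order $1/(b\sqrt{\log b})$, was settled for Gaussian noise by Eldan and Lee (2018) and Lehec (2016), and on the cube by Lu, Guo and Fang (2026), following Chen (2025). Lemma 4 of Chen is a time-integrated estimate on the cube in the spirit of our Theorem~\ref{th:any}(a). In the normal case, the order $p\log(1/p)$, without the factor $\beta$ or the exact function, is essentially the weak-type estimate of Cianchi, Musil and Pick (2023, Theorem 3.1). Our tools are the capacity method of Maz'ya (1985), the subadditivity of entropy, the symmetrization of Ehrhard (1984) and the induction of Bobkov (1997).

\section{The Adaptive Bound for Unimodal Priors}

Let $X_1,\dots,X_n$ be independent, with values in arbitrary measurable spaces. Under $H_0$, $X_i$ has law $\mu_i$. Under $H_1$ it has density $f_i$ with respect to $\mu_i$, and $f=(f_1,\dots,f_n)$ has a prior $\Pi$. Densities are taken jointly measurable. Write $P_0$ and $P_1$ for the marginal laws of the data. The Bayes factor against the null is
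\[
B_{10}=M(x)=\frac{dP_1}{dP_0}(x)=\int\prod_{i=1}^nf_i(x_i)\,\Pi(df).
\]
We use two conditions, for $K>1$ and $\delta>0$. Each is to hold for $\Pi$-almost every $f$ and all $i,x,x'$:
\[
(\mathrm B_K)\quad f_i(x)\le K;\qquad\qquad (\mathrm S_\delta)\quad f_i(x)\le e^{\delta}f_i(x').
\]
The second describes small effects, and implies the first with $K=e^\delta$. Neither restricts the dimension of the alternative or the total information in the sample. Put
\[
\kappa=\frac{K\log K}{K-1},\qquad\text{so that } 1\le\kappa\le1+\log K .
\]

\begin{definition}[Compatible test]
A statistic $T$ is \emph{compatible} if $M=\psi(T)$ for a nondecreasing $\psi$. For an observed value $t$, set
\[
p=P_0(T\ge t),\qquad \beta=P_1(T<t),\qquad B_{01}=1/\psi(t).
\]
We always assume $0<p<1$ and $0<\psi(t)<\infty$.
\end{definition}

Compatibility says that the Bayes factor is a monotone function of the $p$-value. It holds for $T=M$, for one-sided problems with monotone likelihood ratio, and for the two-sided $z$ and chi-square tests of a normal mean with spherically symmetric priors. Discrete $p$-values are allowed.

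\begin{definition}[Unimodal prior]
Let $q\ge1$, and let $V$ have density $q\lambda^{q-1}$ on $(0,1)$. The prior is \emph{$q$-unimodal} if it is the law of
\[
f_i=1+V(g_i-1),\qquad i=1,\dots,n,
\]
where $g=(g_1,\dots,g_n)$ is any random vector of densities independent of $V$.
\end{definition}

This is the generalized unimodality of Olshen and Savage (1970). If the densities are affine in a parameter in $\mathbb R^q$, it covers every prior density that is nonincreasing along rays from the null value. No symmetry is required. The index need not be the dimension: a uniformly distributed dilution of any nonparametric alternative has $q=1$.

\begin{theorem}\label{th:main}
Assume $(\mathrm B_K)$, a $q$-unimodal prior and a compatible test. Then, for every $n$,
\begin{equation}\label{eq:main}
B_{01}\ \ge\ \frac{-p\log p}{2(1+q\kappa)}\cdot\frac1\beta .
\end{equation}
For every $K$ and $q$, the statement is false if $2(1+q\kappa)$ is replaced by a number smaller than $q\kappa$.
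\end{theorem}
\begin{proof} See Appendix A for the inequality and Section~\ref{ex:bin} for the last assertion. \end{proof}

Thus $1/\beta$ serves as a stabilizing function. Replacing $\beta$ by one gives a static bound like (\ref{eq:RLB}). By the Neyman--Pearson lemma, $\beta$ may also be replaced by the averaged Type II error of any test of level $p$. This gives an explicit adaptive bound.

\begin{corollary}\label{cor:explicit}
In Theorem~\ref{th:main}, let the data be i.i.d., with $\mu_i=\mu$ and $f_i=f$. Let $s$ be a measurable map into the unit ball of a separable Hilbert space, and define the effect size $D(f)=\|\int s\,(f-1)\,d\mu\|$. If $\Pi(D\le r)\le(r/\tau)^q$ for some $\tau>0$ and all $r>0$, then
\[
B_{01}\ \ge\ \frac{-p\log p}{2(1+q\kappa)}\,\max\left\{1,\left[\frac{n\tau^2}{14\,(q-\log p)}\right]^{q/2}\right\}.
\]
\end{corollary}
\begin{proof} See Appendix A. \end{proof}

We turn to sharp bounds. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $z=z_p=\Phi^{-1}(1-p)$, and define
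\[
h(z)=\int_0^\infty\theta^{q-1}e^{\theta z-\theta^2/2}\,d\theta,\qquad
L_q(p)=\frac{\phi(z)\,h'(z)}{q\,h(z)} .
\]
Since $h'(z)/h(z)\sim z$, we have $L_q(p)\sim-(2/q)\,p\log p$ as $p\to0$. For $q=1$,
\[
L_1(p)=\phi(z)\left[z+\frac{\phi(z)}{1-p}\right].
\]

\begin{theorem}\label{th:normal}
Let the data be $X\sim N_d(0,I)$ under $H_0$. Under $H_1$ let $X=VS+\sqrt{1-V^2}\,Z$, where $V$ is as above, $Z\sim N_d(0,I)$, $S$ is any random vector, and the three are independent. Then every compatible test satisfies
\[
B_{01}\ \ge\ L_q(p)/\beta .
\]
This includes the model $N_d(\theta,I)$ with any $q$-unimodal prior $\theta=V\theta'$. For every $p$ and $q$, $L_q(p)$ is the infimum of $\beta B_{01}$, and it is approached by one-sided $z$ tests.
\end{theorem}

\begin{theorem}\label{th:small}
There is an absolute constant $C$ with the following property. Assume $(\mathrm S_\delta)$ with $\delta\le1/2$, a $q$-unimodal prior and a compatible test. Then, for every $n$,
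\[
p+\beta B_{01}\ \ge\ \left(1-C\sqrt{\delta\log(1/\delta)}\right)\big(p+L_q(p)\big).
\]
For every $\delta$, $q$ and $p$ there is a sequence of such tests, of a fair coin, whose $p$-values tend to $p$ and for which $\beta B_{01}\to L_q(p)$.
\end{theorem}
\begin{proof}[Proof of Theorems \ref{th:normal} and \ref{th:small}] See Appendix B. \end{proof}

The relative error in Theorem~\ref{th:small} does not depend on the model, the prior, $n$ or $p$. In particular, the theorem does not require a normal approximation to the test statistic. Table~\ref{tab} gives numerical values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$p$ & $-ep\log p$ & $L_1(p)$ & $L_2(p)$ & $-p\log p/4.8$\\
\hline
0.05 & 0.407 & 0.181 & 0.114 & 0.031\\
0.01 & 0.125 & 0.063 & 0.037 & 0.0096\\
0.005 & 0.072 & 0.037 & 0.021 & 0.0055\\
0.001 & 0.019 & 0.010 & 0.0057 & 0.0014\\
\hline
\end{tabular}
\caption{The calibration (\ref{eq:RLB}) and three lower bounds for $\beta B_{01}$. The last column follows from Theorem~\ref{th:main} with $K=2$ and $q=1$.}
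\label{tab}
\end{table}

\subsection{Examples}

\subsubsection{A normal mean and the factors of the ARLB}
Take $n$ observations from $N_q(\theta,I)$ and $H_0:\theta=0$. Let the prior be $q$-unimodal with density at most $(2\pi)^{-q/2}$, the height of the unit information prior. The chi-square test accepts when $\bar X$ lies in a ball of radius $(\chi_p^2(q)/n)^{1/2}$. By Fubini's theorem its averaged Type II error is at most $(2\pi)^{-q/2}$ times the volume of that ball. Theorem~\ref{th:normal} then gives, for any compatible test,
\[
B_{01}\ \ge\ \frac q2L_q(p)\cdot\Gamma(q/2)\left[\frac{2n}{\chi^2_p(q)}\right]^{q/2}.
\]
The first factor is asymptotic to $-p\log p$. The rest is the correction in (\ref{eq:ARLB}), without the term $q\log n$.

\subsubsection{A binomial proportion and the role of $K$}\label{ex:bin}
Let the null success probability be $1/K$, let $g_i$ put all its mass on success, and let $T$ count the successes. If all $n$ trials succeed, then $p=K^{-n}$ and, as $n\to\infty$,
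\[
1-\beta=pB_{10}=\int_0^1\Big[1-(1-\lambda)\frac{K-1}K\Big]^nq\lambda^{q-1}d\lambda\sim\frac{qK}{n(K-1)}=\frac{q\kappa}{-\log p}.
\]
So $\beta B_{01}\sim-p\log p/(q\kappa)$, which proves the last assertion of Theorem~\ref{th:main}. It also shows that $(\mathrm B_K)$ cannot simply be omitted. In any multinomial model that condition is automatic, with $1/K$ the smallest null cell probability.

\subsubsection{An exponential mean}
An exponential observation with mean $m$ is distributed as $|Y|^2/2$ with $Y\sim N_2(0,mI)$, and the two give the same likelihood. Test $m=1$ with any unimodal prior for $m$ with mode $1$. By Khinchin's representation, $m=1+V^2(m'-1)$ with $m'\ge0$ and $V^2$ uniform, which is the case $q=2$. Take $S\sim N_{2n}(0,m'I)$ given $m'$. Theorem~\ref{th:normal} gives $B_{01}\ge L_2(p)/\beta$ for every $n$ and every compatible test.

\subsubsection{A composite null: randomized trials}\label{ex:trial}
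Patients receive labels $X_i=\pm1$ by a fair coin and have outcomes $Y_i$ in any space. Any two outcome laws can be written as $(1\pm a)Q$, where $Q$ is their average and $a$ is a function with $|a|\le1$. The null is $a=0$, with $Q$ unknown. Give $Q$ the same prior under both hypotheses. Under $H_1$ let $a=Va'$, with $V$ uniform and independent of $(Q,a')$.

The outcomes alone have the same law under both hypotheses and are independent of $V$. So $B_{01}$ is the Bayes factor of the labels given the outcomes. The conditional densities $f_i(x)=1+xVa'(Y_i)$ satisfy $(\mathrm B_2)$, and their conditional prior is $1$-unimodal. Hence
\[
B_{01}\ \ge\ \frac{-p\log p}{4.8\,\beta}
\]
for the randomization $p$-value of any compatible statistic, with $\beta$ computed given the outcomes. Nothing is assumed about the outcome distributions.

\section{Robustness to the Prior}

Unimodality cannot be dropped at a fixed sample size. For $X\sim N(\theta,1)$, a point prior at $\theta=z_p$ gives $\beta=1/2$ and $B_{01}=e^{-z_p^2/2}\sim p\sqrt{4\pi\log(1/p)}$. But that prior is tuned to one sample size, and we now show that no prior can be tuned to many. In the results of this section on varying $n$, the data are i.i.d., the prior does not depend on $n$, and $M_n$ is the Bayes factor from $n$ observations, with $M_0=1$.

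\begin{definition}[Evidence at level $p$]
Let $b_n(p)=\sup\{b\ge0:P_0(M_n\ge b)\ge p\}$.
\end{definition}

\begin{remark}
The supremum is attained. A compatible test with $p$-value $p$ has $B_{10}\le b_n(p)$. If ties are randomized so that the $p$-value is uniform under $H_0$, then $b_n$ is its density under $H_1$.
\end{remark}

We need three lemmas, which are also used in the appendices and do not require identical distributions. Expectations $E$ over the data are under $H_0$. The symbols $E_i$, $\Var_i$, $\Cov_i$ and $\Ent_i$ act on the $i$th coordinate only, where $\Ent F=E[F\log F]-EF\log EF$. Set
\[
\cE(u)=\sum_{i=1}^nE\Var_iu .
\]

\begin{lemma}\label{lem:ent}
Assume $(\mathrm B_K)$, with any prior. Let $b>0$ and $u=\min(M/b,1)$. Then
\[
Eu^2\,\log\frac{Eu^2}{(Eu)^2}\le2\kappa\,\cE(u).
\]
\end{lemma}
\begin{proof}
Fix all coordinates except the $i$th. By $(\mathrm B_K)$, $M\le KE_iM=:bt^*$. If $t^*=0$ then $u=0$. Otherwise concavity gives $u\ge M\min(t^*,1)/(bt^*)$, so that $m=E_iu\ge\min(t^*,1)/K\ge u/K$.

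Let $\varphi(t)=2t^2\log t-t^2+1$. Then $\varphi(1)=\varphi'(1)=0$ and $\varphi''$ is increasing, so $\varphi(t)/(t-1)^2$ is increasing. Its value at $K$ is at most $2\kappa$, because $2K\log K\le K^2-1$. From $\Ent F=\inf_{c>0}E[F\log(F/c)-F+c]$ we get
\[
\Ent_i(u^2)\le m^2E_i\varphi(u/m)\le2\kappa\Var_iu .
\]
Entropy is subadditive for product measures: $\Ent F\le\sum_iE\Ent_iF$ (Boucheron, Lugosi and Massart, 2013, Chapter 4). Thus $\Ent(u^2)\le2\kappa\,\cE(u)$.

Finally, Jensen's inequality under the density $u^2/Eu^2$ gives $E[u^2\log u]\ge Eu^2\log(Eu^2/Eu)$. Equivalently, $\Ent(u^2)\ge Eu^2\log[Eu^2/(Eu)^2]$.
\end{proof}

For sharp constants we use the Gaussian isoperimetric function $I(a)=\phi(\Phi^{-1}(a))$. It is concave, vanishes at $0$ and $1$, and satisfies $II''=-1$. By Mills' ratio,
\begin{equation}\label{eq:I}
I(a)^2\sim2a^2\log\frac1a\quad(a\to0),\qquad
\frac{I(a)^2}{a(1-a)}\asymp a\log\frac1a+(1-a)\log\frac1{1-a},
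\end{equation}
where $\asymp$ holds on $(0,1)$ with absolute constants. The next lemma adapts the inequality of Bobkov (1997).

\begin{lemma}\label{lem:bob}
Let $F(x_1,\dots,x_n)$ take values in $(0,1)$. Suppose that changing one coordinate multiplies each of $F$ and $1-F$ by at most $e^\eta$. Then
\[
I(EF)\le E\Big[I(F)^2+e^\eta\sum_i\Var_iF\Big]^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $n=1$, $m=EF$ and $H(a)=[I(a)^2+e^\eta\Var F]^{1/2}$. For $a<a'$ in the convex hull of the range of $F$, concavity gives $I(a')/I(a)\le a'/a$ and $I(a)/I(a')\le(1-a)/(1-a')$. So $I$, and hence $H$, varies there by a factor of at most $e^\eta$. On that interval
\[
H''=\frac{I'^2-1}{H}-\frac{I^2I'^2}{H^3}\ge-\frac1H\ge-\frac{e^\eta}{H(m)} .
\]
By Taylor's formula,
\[
EH(F)\ge H(m)-\frac{e^\eta\Var F}{2H(m)}=\frac{H(m)^2+I(m)^2}{2H(m)}\ge I(m).
\]
For $n>1$, apply the induction hypothesis to $E_nF$, which satisfies the same ratio conditions. Bound $I(E_nF)$ by the case $n=1$, and use $(\Var_iE_nF)^{1/2}\le E_n(\Var_iF)^{1/2}$ for $i<n$. Minkowski's inequality moves $E_n$ outside the Euclidean norm and completes the induction.
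\end{proof}

We apply this to level sets, after smoothing them by a random factor close to one. For $r\ge4$, let $R$ be independent of the data with $P(R>t)=1/(1+t^r)$. Then
\begin{equation}\label{eq:R}
ER^k=\frac{k\pi/r}{\sin(k\pi/r)}=1+O(r^{-2})\quad(k=1,2),\qquad P(R>t_0)=\frac r{r+1}\quad\text{for } t_0=r^{-1/r}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $w(x_1,\dots,x_n)>0$, and suppose that changing one coordinate multiplies $w$ by at most $e^\delta$. For $t>0$ put
\[
F_t=\frac{w^r}{w^r+t^r},\qquad D_t=\frac rtF_t(1-F_t),\qquad G(t)=EF_t .
\]
Then $G$ is the survival function of $wR$, $D_t$ is the density of $wR$ given the data, and
\begin{equation}\label{eq:smooth}
\frac{I(G(t))^2}{|G'(t)|}\le E\,\frac{I(F_t)^2}{D_t}+e^{4r\delta}\,E\Big[\frac{t^2D_t}{w^2}\sum_i\Var_iw\Big].
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from the law of $R$. Since $w$ is bounded above and away from zero, $G$ is smooth and $|G'|=ED_t>0$. Lemma~\ref{lem:bob} applies to $F_t$ with $\eta=r\delta$. With the Cauchy--Schwarz inequality it gives
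\[
I(G(t))^2\le ED_t\cdot E\,\frac{I(F_t)^2+e^{r\delta}\sum_i\Var_iF_t}{D_t}.
\]
Now $\partial F_t/\partial w=tD_t/w$, and the logarithm of this derivative is $(r+1)$-Lipschitz in $\log w$. Therefore $\Var_iF_t\le e^{2(r+1)\delta}(tD_t/w)^2\Var_iw$ at every point. As $3r+2\le4r$, (\ref{eq:smooth}) follows.
\end{proof}

\begin{theorem}\label{th:any}
Let the data be i.i.d.\ and let the prior be arbitrary.
\begin{enumerate}
\item[(a)] Under $(\mathrm B_K)$, for every $p\in(0,1)$,
\[
\sum_{n\ge1}\frac{b_n(p)}n\,\log_+\!\big(p\,b_n(p)^2\big)\le\frac{4\kappa}p .
\]
In particular, let $y=-\log p$, and let $\mathcal N_p$ be the set of $n$ with $b_n(p)>1/(epy)$. If $y>2\log(ey)$, then
\[
\sum_{n\in\mathcal N_p}\frac1n\le\frac{4e\kappa\,y}{y-2\log(ey)} .
\]
\item[(b)] For every $\varepsilon>0$ there are $\delta,p_0>0$, depending only on $\varepsilon$, such that under $(\mathrm S_\delta)$ and for $p\le p_0$,
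\[
\sum_{n\ge1}\frac1n\big(b_n(p)-p^{-1/2}\big)_+\le\frac{1+\varepsilon}{-p\log p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we bound the evidence at sample size $n$ by the increase of a smoothed power function, and these increases have a bounded sum. We use that $M_n$ is symmetric and $M_{n-1}=E_nM_n$.

(a) Let $\Psi(t)=\int_0^t\min(s,1)\,ds$ and
\[
A_n=\inf_{b>0}\ b\,\big[p/2+E\Psi(M_n/b)\big].
\]
Then $0\le A_n\le1$ because $\Psi(t)\le t$, and $A_n$ is nondecreasing by Jensen's inequality. The function being minimized is convex, with derivative $(p-Eu_b^2)/2$, where $u_b=\min(M_n/b,1)$. Suppose $b_n(p)>0$. We have $Eu_b^2\ge p$ at $b=b_n(p)$, and $Eu_b^2\to0$ as $b\to\infty$. So there is a minimizer $b\ge b_n(p)$ with $Eu_b^2=p$.

Since $\Psi'$ is nondecreasing and $1$-Lipschitz,
\[
\Psi(t)-\Psi(s)-\Psi'(s)(t-s)\ge\tfrac12\,[\Psi'(t)-\Psi'(s)]^2 .
\]
Take $t=M_n/b$ and $s=M_{n-1}/b$. The linear term has mean zero, and hence
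\[
A_n-A_{n-1}\ge b\,E\big[\Psi(M_n/b)-\Psi(M_{n-1}/b)\big]\ge\frac b2\,E\Var_nu_b=\frac b{2n}\,\cE(u_b).
\]
As $Eu_b\le1/b$, Lemma~\ref{lem:ent} gives $\cE(u_b)\ge p\log_+(pb^2)/(2\kappa)$. Summing over $n$ proves the first inequality. For the second, note that $\log(p\,b_n(p)^2)>y-2\log(ey)$ on $\mathcal N_p$.

(b) Let $c_n(a)$ be the upper $a$-quantile of $M_nR$, and now let
\[
A_n(a)=\min_{c>0}\{ac+E(M_nR-c)_+\},\qquad d_n(a)=A_n(a)-A_{n-1}(a).
\]
The minimum is attained at $c_n(a)$. As before, $d_n(a)\ge0$ and $\sum_nd_n(a)\le ER$.

Fix $c=c_n(a)$ and put $\Psi(w)=E(wR-c)_+$ for $w>0$. In the notation of Lemma~\ref{lem:smooth}, $\Psi''(w)=c^2D_c/w^2$, whose logarithm is $2r$-Lipschitz in $\log w$. By $(\mathrm S_\delta)$, $w=M_n$ satisfies the hypothesis of that lemma. Taylor's formula and symmetry give
\[
d_n(a)\ge E\Psi(M_n)-E\Psi(M_{n-1})\ge\frac{e^{-2r\delta}}{2n}\,E\Big[\Psi''(M_n)\sum_i\Var_iM_n\Big].
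\]
This controls the last term of (\ref{eq:smooth}) at $t=c$. For the other term, use (\ref{eq:I}), the concavity of the binary entropy and $EF_c=a$. For $a\le1/2$ they give
\[
E\,\frac{I(F_c)^2}{D_c}=\frac cr\,E\,\frac{I(F_c)^2}{F_c(1-F_c)}\le\gamma\,c\,\frac{I(a)^2}a,\qquad\gamma=\frac{C_1}r,
\]
with $C_1$ absolute. Since $c_n'(a)=1/G'(c)$, (\ref{eq:smooth}) becomes
\[
-c_n'(a)\le\frac{\gamma\,c_n(a)}a+\frac{2e^{6r\delta}\,n\,d_n(a)}{I(a)^2}.
\]
Let $p\le1/2$ and $p'=pr/(r+1)$. By (\ref{eq:R}), $t_0b_n(p)\le c_n(p')$. By Markov's inequality, $c_n(1/2)\le2ER$. Multiply the last display by $a^\gamma$ and integrate from $p'$ to $1/2$:
\[
t_0\,b_n(p)\le2ER\,(p')^{-\gamma}+2e^{6r\delta}\,n\int_{p'}^{1/2}\Big(\frac a{p'}\Big)^{\gamma}\frac{d_n(a)}{I(a)^2}\,da .
\]
Take $r$ so large that $\gamma\le1/4$. For $p$ small in terms of $r$, the first term on the right is at most $t_0p^{-1/2}$. Then
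\[
\sum_{n\ge1}\frac1n\big(b_n(p)-p^{-1/2}\big)_+\le\frac{2e^{6r\delta}ER}{t_0}\int_{p'}^{1/2}\Big(\frac a{p'}\Big)^{\gamma}\frac{da}{I(a)^2}.
\]
By (\ref{eq:I}), the integral is asymptotic to $[2(1-\gamma)\,p'\log(1/p')]^{-1}$ as $p\to0$. Choose $r$ large, and then $\delta$ and $p_0$ small.
\end{proof}

Part (b) yields the constant $e$ of (\ref{eq:RLB}) with no assumption on the shape of the prior.

\begin{corollary}\label{cor:e}
In the setting of Theorem~\ref{th:any}, let the sample size $N$ be independent of the hypothesis and the observations. Let its law be any mixture of the geometric laws $(1-\rho)\rho^n$, $n\ge0$. Suppose that only the randomized $p$-value of a compatible test is reported, so that its Bayes factor is
\[
\bar B_{01}(p)=\Big[\sum_nP(N=n)\,b_n(p)\Big]^{-1}.
\]
For every $\varepsilon>0$ there are $\delta,p_0>0$, depending only on $\varepsilon$, such that every prior satisfying $(\mathrm S_\delta)$ has
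\[
\bar B_{01}(p)\ge(1-\varepsilon)(-e\,p\log p),\qquad p\le p_0 .
\]
The constant $e$ cannot be increased.
\end{corollary}
\begin{proof}
We have $n(1-\rho)\rho^n\le n(1-\rho)e^{-n(1-\rho)}\le1/e$. Theorem~\ref{th:any}(b), applied with $\varepsilon/2$, gives
\[
1/\bar B_{01}(p)\le p^{-1/2}+\frac{1+\varepsilon/2}{-ep\log p},
\]
and the first term is negligible as $p\to0$.

For sharpness, test a fair coin against the single density $f(x)=1+\eta x$, $x=\pm1$. Let $N$ be geometric with mean $z^2/\eta^2$, where $z=z_p>0$. If $\eta\to0$ and $n\eta^2\to s$, the central limit theorem gives $b_n(p)\to e^{z\sqrt s-s/2}$. By Fatou's lemma,
\[
\liminf_{\eta\to0}\frac1{\bar B_{01}(p)}\ge\int_0^\infty e^{z\sqrt s-s/2}\,\frac{e^{-s/z^2}}{z^2}\,ds .
\]
As $p\to0$ the right side is asymptotic to $2/(ez\phi(z))\sim1/(-ep\log p)$.
\end{proof}

\begin{remark}
For an incompatible test no pointwise calibration is possible in general, since the statistic may ignore the informative data. Theorem~\ref{th:main} still has a consequence for such tests. Under $(\mathrm B_K)$ and a $q$-unimodal prior,
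\[
P_0\left(B_{01}\le\frac{-a\log a}{2(1+q\kappa)}\right)\le a,\qquad 0<a\le1/e .
\]
Indeed, this probability $p$ is below $1/e$ by Markov's inequality, and Theorem~\ref{th:main} with $T=M$ gives $-p\log p\le-a\log a$. So for any test of size $\alpha\le2/e$, at least half of the false positives have $B_{01}$ above the displayed threshold with $a=\alpha/2$.
\end{remark}

\section{Final Comments}

For a continuous compatible test, $pB_{10}$ is the density of $-\log p$ under the alternative, and $\beta$ is its distribution function. Theorem~\ref{th:main} bounds their ratio by a constant over $-\log p$. A decreasing failure rate implies such a bound. Here it is derived from the unimodality of the prior and the bound on the likelihood ratios, and the same inequality gives the correction for sample size.

Several questions remain. The best constant in Theorem~\ref{th:main} is determined only within a factor of four. Outside the normal setting, unimodality refers to mixtures with the null, so priors that are unimodal in another parametrization need not be covered. We do not treat the $t$ and $F$ tests. Section~\ref{ex:trial} handles a composite null by conditioning, and does not settle the question of Pericchi and P\'erez (2017) about $p$-values defined by a supremum over the null.

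\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aust, F., Pawel, S. and Wagenmakers, E.-J. (2026). Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132.

Berger, J. O. and Delampady, M. (1987). Testing precise hypotheses. \emph{Statist. Sci.} 2, 317--335.

Berger, J. O. and Sellke, T. (1987). Testing a point null hypothesis: the irreconcilability of $P$ values and evidence. \emph{J. Amer. Statist. Assoc.} 82, 112--122.

Betancourt, F., Clare, R. and Pericchi, L. (2026). Bounds on intrinsic Bayes factors and least favorable intrinsic priors for general statistical hypothesis testing. arXiv:2607.10035.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25, 206--214.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

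Carlen, E. A. and Kerce, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. \emph{Calc. Var. Partial Differential Equations} 13, 1--18.

Chen, Y. (2025). Talagrand's convolution conjecture up to loglog via perturbed reverse heat. arXiv:2511.19374.

Cianchi, A., Musil, V. and Pick, L. (2023). Optimal Sobolev embeddings for the Ornstein--Uhlenbeck operator. \emph{J. Differential Equations}; arXiv:2209.14193.

Delampady, M. and Berger, J. O. (1990). Lower bounds on Bayes factors for multinomial distributions, with application to chi-squared tests of fit. \emph{Ann. Statist.} 18, 1295--1316.

Edwards, W., Lindman, H. and Savage, L. J. (1963). Bayesian statistical inference for psychological research. \emph{Psychol. Rev.} 70, 193--242.

Ehrhard, A. (1984). In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 17, 317--332.

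Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167, 969--993.

Held, L. and Ott, M. (2016). How the maximal evidence of $P$-values against point null hypotheses depends on sample size. \emph{Amer. Statist.} 70, 335--341.

Held, L. and Ott, M. (2018). On $p$-values and Bayes factors. \emph{Annu. Rev. Stat. Appl.} 5, 393--419.

Jeffreys, H. (1961). \emph{Theory of Probability}, 3rd ed. Oxford University Press.

Lehec, J. (2016). Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup. \emph{Ann. Fac. Sci. Toulouse Math.} 25, 191--204.

Lu, J., Guo, S. and Fang, E. X. (2026). Weak-type bounds for convolution on the Boolean hypercube. arXiv:2608.15515.

Maz'ya, V. G. (1985). \emph{Sobolev Spaces}. Springer.

Olshen, R. A. and Savage, L. J. (1970). A generalized unimodality. \emph{J. Appl. Probab.} 7, 21--34.

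P\'erez, M. E. and Pericchi, L. R. (2014). Changing statistical significance with the amount of information: the adaptive $\alpha$ significance level. \emph{Statist. Probab. Lett.} 85, 20--24.

Pericchi, L. R. and P\'erez, M. E. (2017). Converting p-values in adaptive robust lower bounds of posterior probabilities to increase the reproducible scientific ``findings''. arXiv:1711.06219.

Sellke, T. (2017). On the interpretation of $p$-values. Technical Report 17-01, Department of Statistics, Purdue University.

Sellke, T., Bayarri, M. J. and Berger, J. O. (2001). Calibration of $p$ values for testing precise null hypotheses. \emph{Amer. Statist.} 55, 62--71.

Talagrand, M. (1989). A conjecture on convolution operators, and a non-Dunford--Pettis operator on $L^1$. \emph{Israel J. Math.} 68, 82--88.

V\'elez, D., P\'erez, M. E. and Pericchi, L. R. (2022). From $p$-values to posterior probabilities of hypothesis. arXiv:2202.06864.

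Velidi, P., Wei, Z., Kalaria, S. N., Liu, Y., Laumont, C. M., Nelson, B. H. and Nathoo, F. S. (2025). Generalized Jeffreys's approximate objective Bayes factor. arXiv:2510.10358.

Vovk, V. (1993). A logic of probability, with application to the foundations of statistics. \emph{J. Roy. Statist. Soc. B} 55, 317--351.
\par\endgroup

\begin{appendices}
\section{The bound for likelihood ratios at most $K$}

In both appendices, $b=\psi(t)=1/B_{01}$ and $u=\min(M/b,1)$. By compatibility, $u=1$ on $\{T\ge t\}$ and $u=M/b$ on $\{T<t\}$. Hence
\begin{equation}\label{eq:u}
P_0(u=1)\ge p,\qquad Eu=p+\beta B_{01}.
\end{equation}

\subsection*{Proof of Theorem \ref{th:main}}
Let $\Delta F=\sum_i(E_iF-F)$ and $W_\lambda(x)=\prod_i[1+\lambda(g_i(x_i)-1)]$. The $g_i$ also satisfy $(\mathrm B_K)$, as is seen by letting $V\uparrow1$, so all these functions are bounded. Since $E_i$ deletes the $i$th factor,
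\[
\lambda\,\partial_\lambda W_\lambda=-\Delta W_\lambda .
\]
The average $\bar W_\lambda$ over $g$ satisfies the same identity, and $M=\int_0^1\bar W_\lambda\,q\lambda^{q-1}d\lambda$. Integrating by parts,
\begin{equation}\label{eq:super}
\Delta M=-q\int_0^1\lambda^q\,\partial_\lambda\bar W_\lambda\,d\lambda=qM-q\bar W_1\le qM .
\end{equation}
This is the only use of unimodality.

As $u$ is a nondecreasing $1$-Lipschitz function of $M/b$, we have $\Var_iu\le\Cov_i(u,M/b)$. Also $E\Delta M=0$, and $M=bu$ wherever $u<1$. Therefore
\[
\cE(u)\le-\frac1bE[u\,\Delta M]=\frac1bE[(1-u)\Delta M]\le q\,E[u(1-u)],
\]
that is,
\begin{equation}\label{eq:energy}
\cE(u)+qEu^2\le qEu .
\end{equation}

Put $x=\beta B_{01}/p$. By (\ref{eq:u}), $Eu=p(1+x)$ and $Eu^2\ge p$, so (\ref{eq:energy}) gives $\cE(u)\le qpx$. The logarithm in Lemma~\ref{lem:ent} is nonnegative, and that lemma yields
\[
p\log\frac{1}{p(1+x)^2}\le2\kappa qpx .
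\]
Thus $-\log p\le2q\kappa x+2\log(1+x)\le2(1+q\kappa)x$, which is (\ref{eq:main}).\qed

\subsection*{Proof of Corollary \ref{cor:explicit}}
Let $\bar s=n^{-1}\sum_is(X_i)$, $m_f=\int sf\,d\mu$ and $y=-\log p$. Let $\xi$ be a standard exponential variable. Under $f$, the variable $\sqrt n\|\bar s-m_f\|$ has mean at most one, and changing one observation changes it by at most $2/\sqrt n$. By the bounded differences inequality it is stochastically smaller than $1+\sqrt{2\xi}$.

The test that rejects when $\sqrt n\|\bar s-m_1\|>1+\sqrt{2y}$ therefore has level $p$. Its Type II error at $f$ is at most $P\big(\sqrt nD(f)\le2+\sqrt{2y}+\sqrt{2\xi}\big)$. Average over $\Pi$ and use the Neyman--Pearson lemma. Since $\|\sqrt{2\xi}\|_q\le\sqrt{2q}$, we get
\[
\beta\le\frac{E\big(2+\sqrt{2y}+\sqrt{2\xi}\big)^q}{(n\tau^2)^{q/2}}
\le\left[\frac{(2+\sqrt{2y}+\sqrt{2q})^2}{n\tau^2}\right]^{q/2}
\le\left[\frac{14(q+y)}{n\tau^2}\right]^{q/2}.
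\]
Insert this bound, or $\beta\le1$, in (\ref{eq:main}).\qed

\section{The function $L_q(p)$}

Integration by parts gives $h''(s)-sh'(s)=qh(s)$, or $(\phi h')'=q\phi h$. The function $h$ is increasing and log-convex, so $\omega=h'/h$ is positive and increasing. Consequently
\begin{equation}\label{eq:L}
L_q(p)=\int_{-\infty}^{z}\frac{h(s)}{h(z)}\,\phi(s)\,ds .
\end{equation}
Moreover $L_q(p)/p=\omega(z)\phi(z)/[q(1-\Phi(z))]$ is decreasing in $p$, because the normal hazard rate is increasing.

\begin{lemma}\label{lem:cap}
Let $v\ge0$ be nondecreasing and locally absolutely continuous on $\mathbb R$, with $v(z_p)\ge1$. Then
\[
\int(v'^2+qv^2)\,\phi\ \ge\ q\,\big(p+L_q(p)\big).
\]
\end{lemma}
\begin{proof}
The half-line $(z,\infty)$ contributes at least $qp$. Since $(\phi\omega)'=\phi(q-\omega^2)$,
\[
(\phi\omega v^2)'=\phi\,(qv^2-\omega^2v^2+2\omega vv')\le\phi\,(qv^2+v'^2).
\]
On $(-\infty,z)$ both $\omega$ and $v$ are bounded. So that half-line contributes at least $\phi(z)\omega(z)=qL_q(p)$.
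\end{proof}

\subsection*{Proof of Theorem \ref{th:normal}}
First let $S=\rho S'+\sqrt{1-\rho^2}\,Z'$, where $0<\rho<1$, $S'$ is bounded and $Z'$ is an independent standard normal vector. Given $V=\lambda$, the data are distributed as $\lambda\rho S'+\sqrt{1-\lambda^2\rho^2}\,Z$. Their likelihood ratio $\bar W_\lambda(x)$ is smooth. It is bounded, together with its derivatives up to order two, by $ce^{c|x|}$ for some $c$ independent of $\lambda$. By Mehler's formula,
\[
\lambda\,\partial_\lambda\bar W_\lambda=-\mathcal L\bar W_\lambda,\qquad\mathcal L=\sum_j(\partial_j^2-x_j\partial_j).
\]
As in (\ref{eq:super}), $\mathcal LM\le qM$. Gaussian integration by parts gives
\begin{equation}\label{eq:genergy}
E|\nabla u|^2=\frac1bE[\nabla u\cdot\nabla M]=\frac1bE[(1-u)\mathcal LM]\le q\,E[u(1-u)].
\end{equation}
This holds for every $b>0$.

For general $S$, use $S'=S\,\mathbf 1\{|S|\le k\}$ and $\rho=\rho_k\uparrow1$. For each $\lambda<1$ the laws of the data converge in total variation. So the Bayes factors converge to $M$ in $L^1(P_0)$, and their truncations converge to $u$ in $L^2(P_0)$. By weak lower semicontinuity, $u\in W^{1,2}(P_0)$ and $E|\nabla u|^2+qEu^2\le qEu$.

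We now use the Gaussian P\'olya--Szeg\H{o} inequality (Ehrhard, 1984; Carlen and Kerce, 2001). For $u\in W^{1,2}(P_0)$, let $v$ be the nondecreasing function on $\mathbb R$ whose law under $N(0,1)$ is the law of $u$ under $P_0$. The inequality states that $v$ is locally absolutely continuous and $\int v'^2\phi\le E|\nabla u|^2$. By (\ref{eq:u}), $v(z_p)=1$. Lemma~\ref{lem:cap} gives
\[
q\big(p+L_q(p)\big)\le E|\nabla u|^2+qEu^2\le qEu=q(p+\beta B_{01}),
\]
which is the stated bound. The location model is the case $S=\theta'+Z'$.

For sharpness let $d=1$, $\theta=\sqrt n\,V$ and $T=X$. Then $n^{q/2}M(x)/q$ increases to $h(x)$ as $n\to\infty$. By (\ref{eq:L}), $\beta B_{01}=\int_{-\infty}^zM\phi/M(z)\to L_q(p)$.\qed

\subsection*{Proof of Theorem \ref{th:small}}
Inequality (\ref{eq:energy}) holds, because $(\mathrm S_\delta)$ implies $(\mathrm B_{e^\delta})$. Changing one coordinate multiplies $M$, and hence $u$, by at most $e^\delta$. Apply Lemma~\ref{lem:smooth} with $w=u$, and define a smooth increasing function $v$ by $G(v(s))=1-\Phi(s)$. Its law under $N(0,1)$ is that of $uR$. With the substitution $t=v(s)$,
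\[
\int v^2\phi=ER^2\,Eu^2,\qquad\int v'^2\phi=\int_0^\infty\frac{I(G(t))^2}{|G'(t)|}\,dt .
\]
We integrate (\ref{eq:smooth}) over $t$. In its last term, $\int t^2D_t\,dt=u^2ER^2$. In the other term, substitute $a=F_t$ and use (\ref{eq:I}) and $r\ge4$:
\[
\int_0^\infty\frac{I(F_t)^2}{D_t}\,dt=\frac{u^2}{r^2}\int_0^1\Big(\frac{1-a}a\Big)^{2/r}\frac{I(a)^2}{a^2(1-a)^2}\,da\le\frac{C_2u^2}{r^2}.
\]
Here and below the constants are absolute. By (\ref{eq:energy}), (\ref{eq:R}) and $q\ge1$,
\[
\int(v'^2+qv^2)\phi\le e^{4r\delta}ER^2\,\big[\cE(u)+qEu^2\big]+\frac{C_2}{r^2}Eu^2\le e^{4r\delta}\Big(1+\frac{C_3}{r^2}\Big)\,qEu .
\]

Let $p'=pr/(r+1)$. By (\ref{eq:R}) and (\ref{eq:u}), $G(t_0)\ge p'$, so $v(z_{p'})\ge t_0$. Apply Lemma~\ref{lem:cap} to $v/t_0$ at level $p'$, and use that $L_q(p)/p$ is decreasing:
\[
\int(v'^2+qv^2)\phi\ge t_0^2\,q\big(p'+L_q(p')\big)\ge r^{-2/r}\frac r{r+1}\,q\big(p+L_q(p)\big).
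\]
The last two displays and (\ref{eq:u}) give
\[
p+\beta B_{01}\ge\Big[1-C_4\Big(r\delta+\frac{\log r}r\Big)\Big]\big(p+L_q(p)\big).
\]
The choice $r=4\sqrt{\log(1/\delta)/\delta}\ge4$ proves the inequality.

For sharpness, take a fair coin with values $\pm1$ and $g_i(x)=1+\eta x$, with $\eta>0$ so small that $(\mathrm S_\delta)$ holds. Let $T=n^{-1/2}\sum_iX_i$. Then $M=q(\eta\sqrt n)^{-q}h_n(T)$, where
\[
h_n(s)=\int_0^{\eta\sqrt n}\theta^{q-1}\Big(1-\frac{\theta^2}n\Big)^{n/2}\exp\Big(s\sqrt n\,\operatorname{artanh}\frac\theta{\sqrt n}\Big)\,d\theta .
\]
The functions $h_n$ are increasing and, by dominated convergence, tend to $h$ locally uniformly. Choose attainable values $t_n\to z_p$. By the central limit theorem the $p$-values tend to $p$, and by (\ref{eq:L}),
\[
\beta B_{01}=E\Big[\frac{h_n(T)}{h_n(t_n)};\,T<t_n\Big]\longrightarrow L_q(p).
\]
This completes the proof.\qed
\end{appendices}
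\end{document}
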